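# Vocabulary-Free Regret for Online ℓ₁-Dictionary Learning, With and Without Given Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Online ℓ₁-dictionary learning maintains $k$ nonnegative atoms that represent a stream of documents over $m$ words. Kasiviswanathan, Wang, Banerjee and Melville bounded the regret after $T$ steps by a term of order $\sqrt{mkT}$ plus an error term, which is sublinear only if the learner's sparse codes are close to the comparator's. We remove both the dependence on $m$ and the condition on the codes. In their setting, we give an efficient algorithm whose leading term is $O(\sqrt{kT})$, which is optimal. We then let the comparator choose its own optimal codes. For this non-convex problem, we show that the minimax regret over large vocabularies is

$$\min\{k^{1/3}T^{2/3},\ k^{3/4}T^{1/2}\},$$

up to a factor $k^{o(1)}\log^2T$. The upper bound holds for every stream and has no error term. It is information-theoretic, and the strategy attaining it is not efficient.

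## 1 Introduction

A system that watches news or social media for new topics needs a running summary of what it has already read. A dictionary is such a summary: a document is flagged as novel when no sparse combination of the atoms reconstructs it well in the ℓ₁-norm. In this application the vocabulary is large and keeps growing, and the codes of the best dictionary in hindsight are never observed. A useful guarantee should depend on neither.

Kasiviswanathan *et al.* [13] introduced the online problem and solved it with an algorithm, OIADMM, derived from the online alternating direction method [22]. Their main result (Theorem 4.6 in the full version) is

$$R(T)\le \Phi D\sqrt{T/\tau}+\sum_{t}\|A^{\rm opt}E_t\|_1 .$$

Here $\Phi$ bounds a subgradient, $D$ bounds $\|A^{\rm opt}\|_F$, $\tau$ is a step size,¹ and $E_t$ is the difference between the codes of the learner and the comparator. For batches of $n$ documents and codes of ℓ₁-norm at most one, the first term is of order $n\sqrt{mkT}$ in the worst case. The second term can be linear in $T$, and they left open the case where the $E_t$'s do not decay.

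We prove three results.

1. A deterministic polynomial-time algorithm replaces the first term by $8n\sqrt{kT}$. This is optimal up to the constant (Theorem 3.2).
2. When the comparator chooses its own codes, expected regret $O(n\,\mathcal R(k,T)\ln^2T)$ is attainable with no error term (Theorem 4.4), where
$$\mathcal R(k,T)=\min\{k^{1/3}T^{2/3},\,k^{3/4}T^{1/2}\}.$$
3. Both branches of $\mathcal R(k,T)$ are optimal up to a factor $k^{o(1)}$, already for $m=5k$ and i.i.d. batches, for every regularization parameter $\lambda\le1/2$ (Theorem 5.4).

**Related Work.** With given codes the problem is convex. The best earlier bound we know for large vocabularies is $O(n\sqrt{kT\log m})$, obtained by running exponentiated gradient [14] on each column. Dimension-free regret is known for sparse linear gains [15], but our documents need not be sparse.

When the comparator chooses its codes, exponential weights over a grid gives $\tilde O(n\sqrt{mkT})$, as for online $k$-means [7]. The bounds for non-convex perturbed-leader methods are also polynomial in the dimension [21]. The generalization bounds of [11] depend on the dimension, while the dimension-free bounds of [18] and the random projections of [10] rely on Euclidean loss. We know of no earlier vocabulary-free regret bound for the ℓ₁ problem. Its offline version is NP-hard even for one atom and $\lambda=0$ [20].

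Several tools are borrowed.

- Section 3 extends the unary feature map of the histogram intersection kernel [3] to mixtures of atoms, and then applies online gradient descent [23].
- Section 4 uses minimax duality [1], sequential chaining [19] and fractional covers [2, 5]. It describes a comparator by the mistakes of a multiplicative update, as in [4, 12], with the skew divergence [17] as potential. It also uses sensitivity sampling [16], and bounds a variance through nonnegativity as in [6].
- Section 5 is inspired by linear programming decoding [8] and by the use of codes in lower bounds for stochastic convex optimization [9].

¹ The printed statement has $\tau_m=\max_t1/\tau_t$ in place of $\tau$. We quote the form that its proof gives for a constant step size, where $1/\tau$ is at least twice the squared spectral norm of each code matrix.

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, $A_j$ for the $j$th column of $A$, $\|\cdot\|_1$ for the entrywise ℓ₁-norm, $\odot$ for the entrywise product, and $r_+,r_-$ for positive and negative parts. Coordinates of $\mathbb R^m$ are *words*. For $\mathbf a\ge0$, the *mass* on a set $S$ of words is $\mathbf a(S)=\sum_{i\in S}a_i$. A *document* is a nonnegative vector of total mass one. All constants in $O(\cdot)$ are absolute.

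**Dictionary Learning Background.** Following [13], let

$$\mathcal A=\{A\in\mathbb R^{m\times k}:A\ge0,\ \|A_j\|_1\le1\ \forall j\},\qquad l(\mathbf p,A)=\min_{\mathbf x\ge0}\|\mathbf p-A\mathbf x\|_1+\lambda\|\mathbf x\|_1 .$$

For a matrix $P$, $l(P,A)$ is the sum over its columns. We take $0\le\lambda<1$, since otherwise $\mathbf x=0$ is always optimal.

**Definition 2.1.** *At time $t$ the learner picks $\hat A_t\in\mathcal A$, and then a matrix $P_t$ of $n$ documents arrives. In the problem with* given codes *[13], a matrix $\hat X_t=X_t+E_t\ge0$ arrives as well, and*

$$R(T)=\sum_{t=1}^T\|P_t-\hat A_t\hat X_t\|_1-\min_{A\in\mathcal A}\sum_{t=1}^T\|P_t-AX_t\|_1,$$

*with minimizer $A^{\rm opt}$. The* full regret *is*

$$R_{\rm full}(T)=\sum_{t=1}^Tl(P_t,\hat A_t)-\min_{A\in\mathcal A}\sum_{t=1}^Tl(P_t,A).$$

If $\hat X_t$ is the optimal code for $\hat A_t$, as in the novelty detector of [13], then for every choice of $X_t\ge0$,

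$$R(T)+\lambda\sum_t\big(\|\hat X_t\|_1-\|X_t\|_1\big)\le R_{\rm full}(T).$$

A bound on the full regret therefore needs no condition on the $E_t$'s. Against a randomized learner, the adversary may see past dictionaries but not the current draw.

**Gains.** Call $A\ge0$ *stochastic* if all its columns have mass one. Normalizing the nonzero columns and replacing the zero ones never increases $l$, so for the full regret it suffices to consider stochastic dictionaries. Put $c=(1+\lambda)/2$, and for a document $\mathbf p$ and any $A\ge0$ define

$$G(\mathbf p,A)=\max_{\mathbf x\ge0}\ \sum_i\min\{p_i,(A\mathbf x)_i\}-c\|\mathbf x\|_1 .$$

Then $G\in[0,1]$, and every maximizer has $\|\mathbf x\|_1\le2$. Since $|p-y|=p+y-2\min\{p,y\}$, we have $l=1-2G$ for stochastic $A$.

**Lemma 2.2.** *(a) For every $\sigma\in[0,1]^m$,*
$$G(\mathbf p,A)\le\langle\mathbf p,\mathbf 1-\sigma\rangle+2\max_j(\langle A_j,\sigma\rangle-c)_+ .$$

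*(b) There is a* certificate *$\sigma\in[0,1]^m$ with $\langle A_j,\sigma\rangle\le c$ for all $j$ and $G(\mathbf p,A)=\langle\mathbf p,\mathbf 1-\sigma\rangle$. Every maximizer $\mathbf x$ satisfies $(1-\sigma_i)p_i\le(A\mathbf x)_i$ for all $i$.*

*Proof.* Part (a) follows by summing

$$\min\{p_i,y_i\}\le(1-\sigma_i)p_i+\sigma_iy_i\tag{1}$$

with $\mathbf y=A\mathbf x$. A certificate exists by linear programming duality. For a certificate and a maximizer, each inequality (1) is an equality, which gives the last claim. □

## 3 Online Learning with Given Codes

### 3.1 The Lifted Algorithm

We represent an entry $A_{ij}$ by the indicator function of $[0,A_{ij}]$. Under this representation the squared length of a gradient is controlled by the mass of the document, not by its number of words.

Let $\Omega=\{0,1,\dots,m\}\times[0,1]$ carry counting measure times Lebesgue measure. Word $0$ holds the unused mass of a column. Define the convex set

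$$\mathcal U=\Big\{u=(u_1,\dots,u_k)\in L^2(\Omega)^k:\ 0\le u_j\le1,\ \textstyle\int_\Omega u_j=1\Big\}.$$

Its squared diameter is at most $2k$. Each $u\in\mathcal U$ gives a dictionary $A(u)\in\mathcal A$ with $A(u)_{ij}=\int_0^1u_j(i,s)\,ds$. The *lift* of $A\in\mathcal A$ is $u_j(i,s)=\mathbf 1[s\le A_{ij}]$, where $A_{0j}=1-\|A_j\|_1$.

Fix a document $\mathbf p$ and a code $\mathbf x\ge0$. Let $\theta_{ij}$ be the smallest number in $\{2^{-r}:0\le r\le\lceil\log_2m\rceil\}$ that is at least $\min\{1,p_i/x_j\}$, with $\theta_{ij}=1$ if $x_j=0$. Put

$$y_i(u)=\sum_jx_j\int_0^{\theta_{ij}}u_j(i,s)\,ds,$$

$$F(u)=1+\|\mathbf x\|_1-\sum_jx_j\int_0^1u_j(0,s)\,ds-2\sum_{i=1}^m\min\{p_i,y_i(u)\}.$$

The function $F$ is convex, and $-g$ is a subgradient at $u$, where

$$g_j(0,s)=x_j,\qquad g_j(i,s)=2x_j\,\mathbf 1[y_i(u)<p_i]\,\mathbf 1[s\le\theta_{ij}]\quad(i\ge1).\tag{2}$$

> **Algorithm 1: LIFT**
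>
> Start with $u^1_j\equiv1/(m+1)$. At time $t$:
> 1. Play $\hat A_t=A(u^t)$ and receive $(P_t,\hat X_t)$.
> 2. Let $g^t$ be the sum of (2), evaluated at $u^t$, over the $n$ document–code pairs.
> 3. Set $u^{t+1}=\Pi_{\mathcal U}(u^t+\eta_tg^t)$, where $\Pi_{\mathcal U}$ is the $L^2$ projection and $\eta_t=(k/\sum_{s\le t}\|g^s\|^2)^{1/2}$. Skip the update if $g^t=0$.

### 3.2 Analysis of LIFT

**Lemma 3.1.** *For $u\in\mathcal U$ we have $F(u)\ge\|\mathbf p-A(u)\mathbf x\|_1$, with equality if $u$ is a lift. Moreover $\|g\|^2\le\|\mathbf x\|_1(5\|\mathbf x\|_1+8)$.*

*Proof.* The first three terms of $F$ sum to $1+\|A(u)\mathbf x\|_1$, and $y_i(u)\le(A(u)\mathbf x)_i$. This gives the inequality.

For the lift of $A$, we have $y_i=\sum_jx_j\min\{A_{ij},\theta_{ij}\}$. If $A_{ij}\le\theta_{ij}$ for all $j$, then $y_i=(A\mathbf x)_i$. Otherwise $\theta_{ij}<A_{ij}\le 1$ for some $j$, and then $y_i\ge x_j\theta_{ij}\ge p_i$. In both cases $\min\{p_i,y_i\}=\min\{p_i,(A\mathbf x)_i\}$.

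Finally, $x_j\theta_{ij}\le2p_i+x_j/m$, so

$$\|g_j\|^2\le x_j^2+4x_j^2\sum_i\theta_{ij}\le5x_j^2+8x_j .$$

Summing over $j$ finishes the proof. □

**Theorem 3.2.** *For every $m$ and every stream, LIFT satisfies*

$$R(T)\le2\sqrt{k\sum_{t=1}^T\|\hat X_t\|_1\big(5\|\hat X_t\|_1+8n\big)}+\sum_{t=1}^T\|A^{\rm opt}E_t\|_1 .$$

*If each column of each $\hat X_t$ has mass at most one, the first term is at most $8n\sqrt{kT}$. For such codes, $m\ge2$ and $T\ge k$, every learner has expected regret at least $n\sqrt{kT}/2$ on some stream with $E_t=0$.*

*Proof.* Let $u^\star$ be the lift of $A^{\rm opt}$. By Lemma 3.1 and convexity,

$$\|P_t-\hat A_t\hat X_t\|_1-\|P_t-A^{\rm opt}\hat X_t\|_1\le\langle g^t,u^\star-u^t\rangle .$$

Projection is non-expansive, so when $g^t\neq0$ the right side is at most

$$\frac{\|u^t-u^\star\|^2-\|u^{t+1}-u^\star\|^2}{2\eta_t}+\frac{\eta_t}2\|g^t\|^2 .$$

The steps $\eta_t$ do not increase. Hence the sum over $t$ is at most

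$$\frac k{\eta_T}+\frac12\sum_t\eta_t\|g^t\|^2\le2\Big(k\sum_t\|g^t\|^2\Big)^{1/2}.$$

Lemma 3.1 and Cauchy–Schwarz give $\|g^t\|^2\le\|\hat X_t\|_1(5\|\hat X_t\|_1+8n)$. Replacing $\hat X_t$ by $X_t$ in the comparator's loss costs at most $\|A^{\rm opt}E_t\|_1$. The second claim follows from $2\sqrt{13}<8$.

For the lower bound, cycle through the codes $\mathbf e_1,\dots,\mathbf e_k$. In each round present $n$ copies of one document, drawn uniformly from $\{\mathbf e_1,\mathbf e_2\}$. The learner's expected loss is at least $n$ per round. Code $\mathbf e_j$ occurs in $T_j\ge T/(2k)$ rounds. In those rounds the better of the two atoms $\mathbf e_1,\mathbf e_2$ loses $n(T_j-|S_j|)$, where $S_j$ is a sum of $T_j$ random signs. Khintchine's inequality $\mathbb E|S_j|\ge\sqrt{T_j/2}$ gives the claim. □

**Running Time.** Each $u^t_j(i,\cdot)$ is constant on the $O(\log m)$ dyadic intervals between the possible thresholds. The projection of a column $v$ is $\min\{1,(v-\gamma)_+\}$ for a scalar $\gamma$ that is found by sorting. One step takes $O(mk(n+\log m)\log m)$ operations, which is within logarithmic factors of OIADMM.

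## 4 Removing the Condition on the Codes

Randomization is necessary for the full regret. Suppose $m\ge2k$ and the learner is deterministic. Among the first $2k$ words, the adversary can always find one that carries at most half the mass of each atom, and present it as a document. The learner loses $1$ in every round, while the $k$ most frequent words form a dictionary that loses only $\lambda$ in at least half the rounds. So every deterministic algorithm, OIADMM included, has linear full regret.

Throughout this section, $T\ge\max\{k,4\}$, $N=T^8$, and $A^\star$ is stochastic with row sums $q_i$. We consider lists $\mathcal B_1,\dots,\mathcal B_T$ of $N$ documents each. These lists are a device of the proof and are unrelated to the batches $P_t$.

**Proof Flow.** We describe the comparator in two ways. About $k/\eta^2$ bits produce dictionaries whose gain is *at least* that of $A^\star$, up to $O(\eta)$ (Lemma 4.1). About $k^2/\delta^2$ bits produce *two-sided* estimates of its gain, up to $\delta$ (Lemma 4.2). With $\delta=\sqrt k\,\eta$ the two descriptions cost the same. Together they give chaining increments of size $\delta$ but mean only $\eta$, hence variance $\delta\eta$ (Lemma 4.3). This is the source of the exponent $3/4$.

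**Lemma 4.1.** *Let $\eta\in[1/T,1]$. There is a set of at most $\exp(O(k\eta^{-2}\ln^2T))$ rules, each mapping $\mathcal B_1,\dots,\mathcal B_t$ to a stochastic dictionary $A_t$ for every $t$, with the following property. For all lists and all $A^\star$, some rule satisfies*

$$G(\mathbf p,A^\star)\le G(\mathbf p,A_t)+5\eta\qquad\text{for all }t\text{ and all }\mathbf p\in\mathcal B_t .$$

*Proof.* A rule is a sequence of at most $k\eta^{-2}\ln(1+2k/\eta^2)$ *hints* $(t,r,j)\in[T]\times[N]\times[k]$. This gives the stated count.

Start from a fixed stochastic $A$. At time $t$, execute in order the hints whose first entry is $t$, and call the result $A_t$. To execute $(t,r,j)$, let $\mathbf p$ be the $r$th document of $\mathcal B_t$, and let $\sigma$ be a certificate for $(\mathbf p,A)$, chosen by a fixed convention. Replace $\mathbf a=A_j$ by

$$\mathbf a'=\frac{\mathbf a+\eta\,\sigma\odot\mathbf a+(\eta^2/2)\,\mathbf p}{Z},$$

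where the normalizer satisfies $1\le Z\le1+\eta c+\eta^2/2$.

We now construct a rule for $A^\star$. Put $\tau=\eta^2/(2k)$ and

$$\Psi_j(\mathbf a)=\sum_{i:A^\star_{ij}>0}A^\star_{ij}\ln\big(\tau+a_i/A^\star_{ij}\big).$$

By Jensen's inequality, $\Psi_j$ lies in $[\ln\tau,\ln(1+\tau)]$.

Suppose the current $A$ violates the desired inequality on some $\mathbf p\in\mathcal B_t$. Let $\sigma'$ equal the certificate $\sigma$ on $I=\{i:p_i\ge\eta q_i/k\}$ and vanish elsewhere. The mass of $\mathbf p$ outside $I$ is at most $\eta$, so $\langle\mathbf p,\mathbf 1-\sigma'\rangle\le G(\mathbf p,A)+\eta$. By Lemma 2.2(a), some $j$ has $\langle A^\star_j,\sigma'\rangle>c+2\eta$. Append the corresponding hint.

For $i\in I$ we have $\eta^2p_i/2\ge\eta\tau A^\star_{ij}$. Therefore, for all $i$,

$$\tau A^\star_{ij}+a_i'\ge(\tau A^\star_{ij}+a_i)(1+\eta\sigma'_i)/Z .$$

Using $y-y^2/2\le\ln(1+y)\le y$ for $y\ge0$,

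$$\Psi_j(\mathbf a')-\Psi_j(\mathbf a)\ge\eta\langle A^\star_j,\sigma'\rangle-\frac{\eta^2}2-\Big(\eta c+\frac{\eta^2}2\Big)>\eta^2 .$$

So each column receives at most $\eta^{-2}\ln(1+1/\tau)$ hints in total. We can therefore continue at each time until no violation remains. □

Number the documents of all the lists consecutively as $\mathbf p^1,\dots,\mathbf p^{NT}$.

**Lemma 4.2.** *Let $\delta\in[1/T,1]$. There are a random* sketch*, whose law does not depend on the documents, and estimates $W_s\in[0,1]$ determined by the sketch and $\mathbf p^1,\dots,\mathbf p^s$, such that for all lists and all $A^\star$,*

$$\Pr\big[\,|W_s-G(\mathbf p^s,A^\star)|\le\delta\ \text{ for all }s\,\big]\ge\exp(-O(k^2\delta^{-2}\ln^2T)).$$

*Proof.* Put $M=8NT^2$ and $S=\lceil200k\delta^{-2}\ln(4NT(k+2))\rceil$. A *record* is a triple

$$(s',\xi,\mathbf w)\in[NT]\times[0,1)\times\{0,\dots,M^2\}^k .$$

It names the word $i$ that is the $\xi$-quantile of the distribution $\mathbf p^{s'}$, together with the row $\mathbf b=p^{s'}_i\mathbf w/M$. It is *active* at $s$ if $s'\le s$ and $\mathbf w\ne0$. The sketch consists of $S$ independent uniform records. Let $W_s$ be the following quantity, truncated at one:

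$$\max_{\mathbf x\ge0,\ \|\mathbf x\|_1\le2}\ \frac1S\sum_{\text{active records}}\frac{k}{\|\mathbf b\|_1}\min\{p^s_i,\langle\mathbf b,\mathbf x\rangle\}-c\|\mathbf x\|_1 .$$

*Rounding.* Let $s(i)$ be the first $s$ with $0<q_i\le Mp^s_i$, if there is one. For such words, round row $i$ of $A^\star$ down to a row $\mathbf b^i=p_i^{s(i)}\mathbf w^i/M$ with $\mathbf w^i\in\{0,\dots,M^2\}^k$. Let $B^s$ have rows $\mathbf b^i$ for $s(i)\le s$, and zero rows otherwise.

The dropped words with $q_i>0$ carry mass at most $k/M$ in $\mathbf p^s$. Rounding removes at most $NT/M$ from each column. Hence

$$|G(\mathbf p^s,A^\star)-G(\mathbf p^s,B^s)|\le(k+2NT)/M\le\delta/2 .$$

*Change of measure.* Consider a second law on records. For each word with $s(i)$ defined, with probability $\|\mathbf b^i\|_1/k$ it outputs $(s(i),\xi,\mathbf w^i)$, where $\xi$ is uniform among the values that name $i$. With the remaining probability it outputs a uniform record with $\mathbf w=0$. Since $\|\mathbf b^i\|_1\le Mp_i^{s(i)}$, its density with respect to the uniform law is at most

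$$NTM(M^2+1)^k=e^{O(k\ln T)}.$$

It therefore suffices to show that $S$ independent records from the second law succeed with probability at least $1/2$.

*Concentration.* Fix $s$, and take a maximizer $\mathbf x$ and a certificate $\sigma$ for $G=G(\mathbf p^s,B^s)$. Consider the $k+2$ statistics of a record obtained by multiplying $k/\|\mathbf b\|_1$ by

$$\min\{p_i^s,\langle\mathbf b,\mathbf x\rangle\},\qquad(1-\sigma_i)p^s_i,\qquad\sigma_ib_j\quad(j\in[k]),$$

with value zero on inactive records. Their means are, respectively, equal to $G+c\|\mathbf x\|_1$, at most $G$, and at most $c$. All these means are at most one, and by Lemma 2.2(b) all the statistics lie in $[0,2k]$.

By Bernstein's inequality, each sample average misses its mean by more than $\delta/6$ with probability at most $2e^{-S\delta^2/(200k)}$. So with probability at least $1/2$, no such miss occurs for any $s$. On this event, the first statistic gives $W_s\ge G-\delta/6$. The others, together with (1), give $W_s\le G+\delta/6+2\delta/6$. □

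**Lemma 4.3.** *Let $\mathbf p_1,\dots,\mathbf p_T$ be random documents from a finite set, with any joint law. Put $g_t=\max_A\mathbb E[G(\mathbf p_t,A)\mid\mathbf p_1,\dots,\mathbf p_{t-1}]$, where the maximum is over stochastic $A$. Then*

$$\mathbb E\Big[\max_{A^\star}\sum_{t=1}^T\big(G(\mathbf p_t,A^\star)-g_t\big)\Big]=O\big(\mathcal R(k,T)\ln^2T\big).$$

*Proof.* *Step 1: passing to lists.* Generate the process in two stages. At time $t$, draw a list $\mathcal B_t$ of $N$ independent documents from the conditional law of $\mathbf p_t$, and then let $\mathbf p_t$ be a uniformly chosen entry. For a function $f$ on list entries, let $\bar f_t$ be its average over $\mathcal B_t$. Let $\hat g_t$ be the largest average gain of a stochastic dictionary on $\mathcal B_t$. We claim that

$$\mathbb E\hat g_t\le\mathbb Eg_t+O(1/T).\tag{3}$$

Apply Lemma 4.2 with $\delta=1/T$ to a stream that starts with $\mathcal B_t$. Its success probability is at least $e^{-H}$ with $H=O(T^4\ln^2T)$. For any signs $\epsilon_s$ and any $\theta>0$,

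$$\max_A\sum_{s\le N}\epsilon_sG(\mathbf p^s,A)\le N\delta+\frac1\theta\Big(H+\ln\mathbb E_{\rm sketch}\,e^{\theta\sum_{s\le N}\epsilon_sW_s}\Big).$$

Averaging over uniform signs and optimizing $\theta$ gives at most $N\delta+\sqrt{2HN}=O(N/T)$. Symmetrization now yields (3). So we may replace $g_t$ by $\hat g_t$.

*Step 2: labels.* Let $\eta_*=\mathcal R(k,T)/T$. If $\eta_*\ln T\ge1$, the lemma is trivial. Otherwise put

$$\eta_d=2^{-d},\qquad\delta_d=\min\{1,\sqrt k\,\eta_d\},$$

and choose $L$ with $\frac12\eta_*\ln T<\eta_L\le\eta_*\ln T$. Then $\eta_L\ge1/T$ and $L=O(\ln T)$.

For $d=1,\dots,L$, independently draw a *label*: a uniform rule from Lemma 4.1 with accuracy $\eta_d$, and a sketch with accuracy $\delta_d$. If $\delta_d=1$, use the estimate $W=0$ in place of a sketch. On an entry $\mathbf p$ of $\mathcal B_t$ with estimate $W$, the label defines

$$V^d=\min\{G(\mathbf p,A_t)+5\eta_d,\ W+\delta_d\}.$$

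Put

$$U^0=1,\qquad U^d=\min\{U^{d-1},V^d\},\qquad f^d=\min\{2\delta_{d-1},\,U^{d-1}-U^d\}\ge0 .$$

For fixed labels, the values of $f^d$ on $\mathcal B_t$ are determined before $\mathbf p_t$ is selected. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, iterated conditioning shows that for any $\theta_d>0$ the variable

$$Y_d=\mathbb E_{\rm labels}\exp\Big(\theta_d\sum_t\big(\bar f^d_t-f^d(\mathbf p_t)\big)-\theta_d^2\delta_{d-1}\sum_t\bar f^d_t\Big)$$

has $\mathbb EY_d\le1$. In particular $\mathbb E\ln Y_d\le0$.

*Step 3: chaining.* Fix a realization of the process and a maximizing $A^\star$, and write $G^\star=G(\cdot,A^\star)$. Call a label *good* if it satisfies the conclusions of Lemmas 4.1 and 4.2 for $A^\star$. The first $d$ labels are all good with probability at least $e^{-H_d}$, where $H_d=O(k\eta_d^{-2}\ln^2T)$. When all labels are good, for $0\le d\le L$ we have

$$G^\star\le U^d\le G^\star+2\delta_d,\qquad\bar U^d_t\le\hat g_t+5\eta_d .$$

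Consequently $f^d=U^{d-1}-U^d$. Put $\Gamma=\sum_t(\hat g_t+5\eta_L-\bar U^L_t)\ge0$. Because $U^d\ge U^L$,

$$\sum_t\bar f^d_t\le\Gamma+5\eta_{d-1}T .\tag{4}$$

Because $G^\star\le U^L=1-\sum_df^d$,

$$\sum_t\big(G^\star(\mathbf p_t)-\hat g_t\big)\le5\eta_LT-\Gamma+\sum_{d=1}^L\sum_t\big(\bar f^d_t-f^d(\mathbf p_t)\big).\tag{5}$$

Let $\mathbb E'$ denote the average over labels conditioned on all being good. Restrict the expectation defining $Y_d$ to good labels, and apply Jensen's inequality and (4). This gives

$$\mathbb E'\sum_t\big(\bar f^d_t-f^d(\mathbf p_t)\big)\le\frac{H_d+\ln Y_d}{\theta_d}+\theta_d\delta_{d-1}\big(\mathbb E'\Gamma+5\eta_{d-1}T\big).$$

Choose $\theta_d=\eta_L/(2\eta_d\delta_{d-1})$. Then $\sum_d\theta_d\delta_{d-1}\le1$, so the term $-\Gamma$ in (5) cancels all the other terms in $\Gamma$. The ratio $\delta_d/\eta_d$ is nondecreasing, so the expectation of the left side of (5) is at most

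$$5(L+1)\eta_LT+\sum_d\frac{H_d}{\theta_d}=O(L)\Big(\eta_LT+k\ln^2T\cdot\min\Big\{\frac1{\eta_L^2},\frac{\sqrt k}{\eta_L}\Big\}\Big).$$

By the definition of $\mathcal R$, we have $k\min\{\eta_*^{-2},\sqrt k/\eta_*\}\le\eta_*T$. The bound is therefore $O(\eta_*T\ln^2T)$. □

**Theorem 4.4.** *For all $m,n,k$, all $\lambda\in[0,1)$ and all $T\ge\max\{k,4\}$, there is a randomized learner playing dictionaries in $\mathcal A$ such that, against every adaptive adversary,*

$$\mathbb E\,R_{\rm full}(T)=O\Big(n\,\min\{k^{1/3}T^{2/3},\,k^{3/4}T^{1/2}\}\,\ln^2T\Big).$$

*Proof.* First let $n=1$. The gain is 1-Lipschitz in $\mathbf p$, and 2-Lipschitz in $A$ for the largest ℓ₁-distance between corresponding columns. Restricting documents and stochastic dictionaries to finite $1/T$-nets thus changes the regret by $O(1)$.

Consider the finite game in which one player picks a deterministic online strategy and the other picks a sequence of documents. Against any distribution on sequences, the learner has a response with conditional expected gain at least $g_t-2/T$ at time $t$. By Lemma 4.3 and von Neumann's minimax theorem, some randomized strategy achieves the stated bound on every fixed sequence.

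For general $n$, feed this strategy one uniformly chosen document from each batch. The expected loss on $P_t$ is $n$ times the expected loss on the chosen document, and an expected minimum is at most the minimum of the expectations. So the bound holds, with a factor $n$, for every fixed sequence of batches.

Finally, let $\mu_t$ be the resulting law of $\hat A_t$, which is a function of $P_1,\dots,P_{t-1}$. We have bounded $\sum_t\mathbb E_{A\sim\mu_t}l(P_t,A)-\min_A\sum_tl(P_t,A)$ for every sequence. Drawing $\hat A_t$ from $\mu_t$ with fresh randomness therefore gives the same bound against adaptive adversaries. □

## 5 A Nearly Matching Lower Bound

In this section $\lambda\le1/2$ and $\kappa=\min\{k,(T/k)^{2/3}\}$, so that $\mathcal R(k,T)=\sqrt{kT}\,\kappa^{1/4}$. We build a distribution on documents with very many optimal dictionaries. In each of them, some atoms store encoded messages of $\kappa^{1-o(1)}$ bits. The other atoms form a shared decoding circuit, which the sparse coding step evaluates.

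### 5.1 The Construction

It is convenient to allow documents and atoms of any mass. Define

$$\rho(\mathbf r)=c\|\mathbf r_+\|_1+(1-c)\|\mathbf r_-\|_1,\qquad{\rm err}(\mathbf p,A)=\min_{\mathbf x\ge0}\rho(A\mathbf x-\mathbf p).$$

For stochastic $A$ we have $l(\mathbf p,A)=\lambda\|\mathbf p\|_1+2\,{\rm err}(\mathbf p,A)$. The function $\rho$ is subadditive, and $\frac14\|\mathbf r\|_1\le\rho(\mathbf r)\le\|\mathbf r\|_1$. The error is homogeneous and 1-Lipschitz in $\mathbf p$, and it is unchanged by rescaling columns. We use the following fact repeatedly.

**(U)** *If a column $\mathbf a$ has coefficient $x>0$ in an optimal code for $\mathbf p$, then the words with $xa_i\le p_i$ carry at least half of its mass.*

Indeed, otherwise more than half of its mass lies on words with positive residual. Since $c\ge1/2$, a small decrease of $x$ would then reduce the error.

**Parameters.** Let $s$ be odd and $h\ge1$, and put

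$$b=9s,\qquad K=b^h,\qquad Q=2^{b+h},\qquad\omega_d=32^{-d},\qquad\epsilon=\frac1{24\sqrt K},\qquad\nu=Q^{-C_0}.$$

Here $C_0$ is a large absolute constant. The exponents hidden in $Q^{O(1)}$ before Theorem 5.4 do not depend on $C_0$, so $\nu Q^{O(1)}$ is as small a constant as we wish.

Fix a linear map $\mathsf C:\mathbb F_2^s\to\mathbb F_2^b$ that sends every nonzero vector to one of weight at least $b/4$. A random linear map fails with probability at most $2^se^{-b/8}<1$, so such a map exists.

**Circuit.** A *wire* is a pair $(d,w)$ with $0\le d\le h$ and $w\in[b]^h$. The wires with $d=0$ are *inputs*. A *gate* in layer $d\ge1$ is a line $\Lambda$ of $b$ points of $[b]^h$ that differ only in coordinate $d$. It reads the wires $(d-1,w)$ and writes the wires $(d,w)$, for $w\in\Lambda$. Wires and gates are called *sites*.

**Channels.** Let $a$ be the least integer such that $8^{a-1}$ is at least the number of sites, and put $J=8^a$. Then $K\le J\le KQ^{O(1)}$. Give the sites distinct vectors $\phi_v\in\{1\}\times\mathbb F_8^{a-1}$. Each $j\in\mathbb F_8^a$ assigns to site $v$ the *channel* $\chi_v(j)=\langle\phi_v,j\rangle\in\mathbb F_8$. For uniform $j$, the channels are uniform and pairwise independent.

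Every site has three *public* words per channel, marked $0$, $1$ and $*$. Once channels are specified, we write $[v,0]$, $[v,1]$ and $[v,*]$ for their unit vectors.

**Roles.** A *role* $\alpha$ describes an intended atom. It has two *private* words $\alpha^+,\alpha^-$, a *core* $\mathbf o_\alpha=c\,\mathbf e_{\alpha^+}+(1-c)\mathbf e_{\alpha^-}$, and a box $[L_\alpha,U_\alpha]$ of vectors on the public words. There are three kinds.

- A *data role* for each $j\in\mathbb F_8^a$. It has $L_j=0$ and $U_j=\frac\nu K\sum_{\text{inputs }v}([v,0]+[v,1])$, in the channels of $j$.
- A *helper role* for each input $v$, channel and bit $\beta$. It has $L=U=\nu([v,\beta]+[v,*])$.
- A *gate role* for each gate $g=(d,\Lambda)$, choice of channels for $g$ and its $2b$ wires, message $\mu\in\mathbb F_2^s$ and output bit $\beta$. It has
$$L=U=\nu\Big(b\,\omega_{d-1}[g,*]+\sum_{w\in\Lambda}\big(\omega_{d-1}[(d-1,w),1-\mathsf C(\mu)_{w_d}]+\omega_d[(d,w),\beta]\big)\Big).$$

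Every $U_\alpha$ has mass at most $\nu'=3b\nu$. The number $k_0$ of roles satisfies $J\le k_0\le KQ^{O(1)}$. Assuming $k_0\le k$, take $\lfloor k/k_0\rfloor$ copies of this system on disjoint words. Then add dummy roles with $L=U=0$ to reach exactly $k$ roles. There are $2k$ private words and at most $3k$ public words.

The *cell* $(v,\chi)$ consists of the three public words of site $v$ in channel $\chi$, and the private words of the helper or gate roles at $v$ that use channel $\chi$ at $v$. Cells are disjoint and have $Q^{O(1)}$ words each. For a data role $j$, let $S_j$ be the union of the cells $(v,\chi_v(j))$ in its copy.

**Documents.** Each role has weighted documents. Those of a data role $j$ use the channels of $j$.

- Every role $\alpha$ has two *anchors*: $\mathbf o_\alpha+L_\alpha$ with weight $1-c$, and $\mathbf o_\alpha+U_\alpha$ with weight $c$.
- A data role $j$ has a *test* of weight $\nu2^{-K}$ for each assignment $\zeta$ of bits to the inputs. With $(v,\zeta_v)$ denoting a helper role, the test is
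$$c\,\mathbf e_{j^+}+\sum_{\text{inputs }v}\Big(\frac cK\mathbf e_{(v,\zeta_v)^+}+\frac\nu K\big([v,0]+[v,1]+[v,*]\big)\Big).$$
- A data role $j$ has a *query* of weight $\nu\epsilon/(2s^h)$ for each $z\in[s]^h$ and bit $\beta$. Call a gate role in layer $d$ *enabled* if it uses the channels of $j$ and its output bit is $\mu_{z_d}$. The query is $\mathbf o_j+\frac cK\sum_{\alpha\text{ enabled}}\mathbf e_{\alpha^+}+\frac\nu K\mathbf t$, where
$$\mathbf t=\sum_{d<h}\sum_w\omega_d\big([(d,w),0]+[(d,w),1]\big)+\sum_w\omega_h[(h,w),\beta]+\sum_{g=(d,\Lambda)}b\,\omega_{d-1}[g,*].$$

Outside the private words of $j$, its tests and queries are supported on $S_j$ and have entries at most $1/K$. Their total weight is at most $2\nu$, and their total weighted mass is at most $\nu Q^{O(1)}$.

Let $\mathcal E(A)$ be the weighted sum of ${\rm err}(\mathbf p,A)$ over all documents.

### 5.2 Analysis of the Construction

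**Proof Flow.** We transform an arbitrary dictionary of $k$ atoms without increasing $\mathcal E$. The anchors force one atom per role (Lemma 5.1) and then force that atom into its box (Lemma 5.2). The tests make the data atoms Boolean, and the queries make all encoded messages optimal (Lemma 5.3).

In a stochastic dictionary, a role *owns* a column if more than half of the column's mass is on the role's private words. A role is *regular* if it owns exactly one column, and that column is within ℓ₁-distance $1/10$ of its core.

**Lemma 5.1.** *Every stochastic dictionary $A$ can be replaced, without increasing $\mathcal E$, by one in which all roles are regular.*

*Proof.* Suppose $r$ roles are irregular. Then exactly $r$ columns are not owned by regular roles. Call these columns *stray*, and replace them by the cores of the irregular roles. All roles are now regular, and we bound the change in $\mathcal E$.

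When representing $\mathbf o_\alpha$, deleting a column that $\alpha$ does not own, with coefficient $x$, saves at least $cx/2$ and costs at most $(1-c)x/2$. Hence

$${\rm err}(\mathbf o_\alpha,A)\text{ depends only on the columns that }\alpha\text{ owns.}\tag{6}$$

We also use that, for nonnegative $\mathbf u,\mathbf o$ of mass one and $x\ge0$,

$$\|x\mathbf u-\mathbf o\|_1\ge|x-1|,\qquad\text{and hence}\qquad\|x\mathbf u-\mathbf o\|_1\ge\tfrac12\|\mathbf u-\mathbf o\|_1 .\tag{7}$$

*Irregular roles.* At least $r/2$ of them own at most one column. By (6) and (7), the anchors of each such role cost at least $1/80-\nu'$ before the change. After the change, all documents of any irregular role cost at most $\nu Q^{O(1)}$ in total. So the irregular roles contribute at most $r(\nu Q^{O(1)}-1/160)$ to the change.

*Exposed roles.* Call a regular role *exposed* if some stray column has mass more than $1/4$ on its private words. There are at most $3r$ exposed roles. By (6) and the Lipschitz property, the cost of the anchors of each rises by at most $2\nu'$. Its other documents cost at most their weighted mass. So the exposed roles contribute at most $r\nu Q^{O(1)}$.

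*Remaining roles.* For these, the error of a document rises by at most the sum of the stray coefficients in an optimal code. Fix a stray column $\mathbf a$. It suffices to show that its weighted coefficients over these documents sum to at most $\nu Q^{O(1)}$. If its coefficient in a document $\mathbf p$ of a remaining role $\alpha$ is $x>0$, then (U) gives

$$\mathbf a(\{i\text{ not private to }\alpha:\ xa_i\le p_i\})\ge1/4 .\tag{8}$$

If $\alpha$ is not a data role, (8) implies that $x\le4\nu'$ and $\mathbf a({\rm supp}\,U_\alpha)\ge1/4$. A word lies in only $Q^{O(1)}$ of these supports, so such roles contribute at most $\nu Q^{O(1)}$.

For a data role $j$, let $X_j$ be the supremum of those $x\ge0$ with $\mathbf a(\{i\in S_j:xa_i\le1\})\ge1/4$, or zero if there are none. By (8), the weighted coefficients of $\mathbf a$ in the documents of a remaining role $j$ sum to at most $3\nu X_j/K$. Also $X_j\le4|S_j|$, and $X_j$ vanishes outside at most four copies.

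Fix a copy and $x>0$, and let $\mathbf a'$ keep only the entries of $\mathbf a$ that are at most $1/x$. For uniform $j$, the quantity $\mathbf a'(S_j)$ is a sum over sites of pairwise independent terms in $[0,Q^{O(1)}/x]$. Its mean is at most $1/8$, so its variance is at most $Q^{O(1)}/x$. By Chebyshev's inequality,

$$\Pr[X_j>x]\le\Pr[\mathbf a'(S_j)\ge1/4]\le Q^{O(1)}/x .$$

Integrating up to $4|S_j|\le KQ^{O(1)}$, and using $\ln K\le Q$, gives $\mathbb EX_j\le Q^{O(1)}$. So the data roles contribute at most $12\nu(J/K)Q^{O(1)}=\nu Q^{O(1)}$.

The total change is at most $r(\nu Q^{O(1)}-1/160)\le0$. □

Call a dictionary *boxed* if its columns are $\mathbf o_\alpha+\mathbf y_\alpha$ with $\mathbf y_\alpha\in[L_\alpha,U_\alpha]$, one for each role.

**Lemma 5.2.** *A dictionary in which all roles are regular can be replaced by a boxed one without increasing $\mathcal E$. The anchors cost the same in all boxed dictionaries.*

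*Proof.* Rescale the column of $\alpha$ as $\mathbf a_\alpha=\mathbf u+\mathbf y$, where $\mathbf u$ is its part on the private words of $\alpha$ and $\|\mathbf u\|_1=1$. Regularity gives $\|\mathbf y\|_1\le1/8$. By (U), its coefficient in an optimal code for any $\mathbf p$ is at most

$$3\,\mathbf p(\{\alpha^+,\alpha^-\}).\tag{9}$$

In particular, the anchors of $\alpha$ use no other column. For an anchor $\mathbf o_\alpha+\mathbf p'$ and any $x\ge0$, (7) gives

$$\begin{aligned}\rho(x\mathbf u-\mathbf o_\alpha)+\rho(x\mathbf y-\mathbf p')&\ge\tfrac14\|x\mathbf u-\mathbf o_\alpha\|_1-\tfrac18|x-1|+\rho(\mathbf y-\mathbf p')\\&\ge\tfrac1{16}\|\mathbf u-\mathbf o_\alpha\|_1+\rho(\mathbf y-\mathbf p').\end{aligned}$$

Let $\bar{\mathbf y}$ be the point of the box nearest to $\mathbf y$, and put $\bar{\mathbf a}_\alpha=\mathbf o_\alpha+\bar{\mathbf y}$. Checking one coordinate at a time,

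$$(1-c)\rho(\mathbf y-L_\alpha)+c\rho(\mathbf y-U_\alpha)\ge c(1-c)\|U_\alpha-L_\alpha\|_1+\tfrac14\|\mathbf y-\bar{\mathbf y}\|_1,$$

with equality inside the box. So in a boxed dictionary the anchors of $\alpha$ cost exactly $c(1-c)\|U_\alpha-L_\alpha\|_1$. Replacing every $\mathbf a_\alpha$ by $\bar{\mathbf a}_\alpha$ saves at least $\frac1{16}\sum_\alpha\|\mathbf a_\alpha-\bar{\mathbf a}_\alpha\|_1$ on the anchors.

The tests and queries put weighted mass at most $2\nu J/K$ on the private words of any one role. By (9), their cost rises by at most $6\nu(J/K)\sum_\alpha\|\mathbf a_\alpha-\bar{\mathbf a}_\alpha\|_1$, which is no more than the saving. □

In a boxed dictionary, the column of data role $j$ is $\mathbf o_j+\frac\nu K\sum_{v,\beta}y_{v\beta}[v,\beta]$ with $y\in[0,1]^{2K}$. Call $y$ *Boolean* if each pair $(y_{v0},y_{v1})$ is $(1,0)$ or $(0,1)$, in which case $y$ assigns a bit to each input.

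A *message* is an array $M_j\in\mathbb F_2^{[s]^h}$. Applying $\mathsf C$ along each of its $h$ axes gives an array of bits indexed by $[b]^h$, and hence a Boolean $y$. For a choice $M$ of one message per data role, let $A_M$ be the resulting boxed dictionary.

**Lemma 5.3.** *Every $A_M$ minimizes $\mathcal E$. The total cost of its anchors and tests does not depend on $M$. Its error on the query $(j,z,\beta)$ is a fixed constant plus $\nu\omega_h\mathbf 1[\beta\ne M_j(z)]$.*

*Proof.* By Lemmas 5.1 and 5.2, we need only compare boxed dictionaries.

*Reduction to public words.* Suppose a document equals $\theta c\,\mathbf e_{\alpha^+}$ on the private words of $\alpha$, where $\theta\ge0$. The cost on these words is $c(1-c)\theta$ for every coefficient in $[0,\theta]$, and it grows with slope $c$ beyond $\theta$. If the document equals $\mathbf o_\alpha$ there, a coefficient $x$ costs at least $|x-1|/4$. Public parts have mass at most $\nu'\le1/4$. So we may restrict the coefficient to $[0,\theta]$ in the first case, and to $1$ in the second.

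Multiply the coefficients of helper and gate roles by $K$. The error of a test or query of $j$ is then a constant plus $\nu/K$ times a *reduced cost* on the public words, minimized over coefficients in $[0,1]$. It depends on the dictionary only through the vector $y$ of role $j$. For each $j$, we must therefore minimize

$$(\text{average reduced cost of a test})+\epsilon\cdot(\text{average reduced cost of a query}).\tag{10}$$

*Tests.* Let $x$ be the coefficient of the data atom and $x_v$ that of the helper at $v$. Input $v$ costs

$$\rho(xy_{v\zeta_v}+x_v-1)+\rho(x_v-1)+\rho(xy_{v,1-\zeta_v}-1).$$

The minimum over $x_v$ is $(1-c)(1+xy_{v\zeta_v}-xy_{v,1-\zeta_v})$, attained at $x_v=1-xy_{v\zeta_v}$. Put $\gamma_v=|y_{v0}-y_{v1}|$. Minimizing over $x$ and averaging over $\zeta$ gives

$$(1-c)\Big(K-\tfrac12\mathbb E\Big|\sum_v\pm\gamma_v\Big|\Big),$$

where the signs are independent and uniform.

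Let $\varphi(i)$ be the expected absolute value of a sum of $i$ random signs. The increment $\varphi(i+1)-\varphi(i)$ is the probability that this sum is zero, which is at least $1/\sqrt{2K}$ for even $i<K$. Since $K$ is odd, $\varphi(K)-\varphi(i)\ge(K-i)/(3\sqrt K)$ for $i\le K$. Replacing each $\gamma_v$ by an independent Bernoulli variable of mean $\gamma_v$ and applying Jensen's inequality gives

$$\mathbb E\Big|\sum_v\pm\gamma_v\Big|\le\varphi(K)-\frac1{3\sqrt K}\sum_v(1-\gamma_v).$$

So the first term of (10) exceeds its common value on Boolean vectors by at least $\epsilon\sum_v(1-\gamma_v)$. The sum $\sum_v(1-\gamma_v)$ is the ℓ₁-distance from $y$ to the nearest Boolean vector, and the reduced cost of a query is 1-Lipschitz in $y$. Rounding $y$ therefore does not increase (10), and we may assume that $y$ is Boolean.

*Queries.* Fix $z$. We define a *nominal* bit on each wire, starting from the bits of $y$ on the inputs. A gate in layer $d$ takes a codeword $\mathsf C(\mu)$ nearest to the string of nominal bits that it reads, breaking ties by a fixed rule, and writes $\mu_{z_d}$. The enabled role with this $\mu$ is the gate's *nominal role*. By induction, the nominal bit of $(d,w)$ does not depend on $w_1,\dots,w_d$. So all wires in layer $h$ carry the same bit $\beta^\star$.

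We claim that the query with $\beta\ne\beta^\star$ has reduced cost at least $K\omega_h$. Fix any coefficients. For a gate $g$, let $x_g$ be the coefficient of its nominal role, let $m_g$ be the total coefficient of its other enabled roles, and put $e_g=\max\{m_g,1-x_g\}$. Put $e_v=e_g$ if $g$ writes the wire $v$, and $e_v=0$ for inputs. Let $r_v$ be the residual on the word of $v$ marked by its nominal bit, and let $r_g$ be the residual on $[g,*]$.

Let $g$ be in layer $d$. The codeword of any other enabled role differs from the nominal input bits in at least $b/8$ places. At each such wire $v$, that role covers the word marked by the nominal bit. This word has target $\omega_{d-1}$, and it already receives at least $\omega_{d-1}(1-e_v)$ from the preceding gate or from the data atom. Hence

$$\frac b8\,m_g\le\sum_{v\text{ read by }g}\Big(e_v+\frac{|r_v|}{\omega_{d-1}}\Big).$$

The word $[g,*]$ gives $1-x_g\le m_g+|r_g|/(b\,\omega_{d-1})$. Put $F_d=\omega_d\sum_we_{(d,w)}$. Summing these inequalities over the gates of layer $d$ yields

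$$F_d\le\frac14F_{d-1}+\frac14\Big(\sum_w|r_{(d-1,w)}|+\sum_{g\text{ in layer }d}|r_g|\Big).$$

Since $F_0=0$ and $\rho\ge\frac14\|\cdot\|_1$, the public words other than those of the wires in layer $h$ cost at least $F_h$.

At a wire $v$ in layer $h$, the word marked $\beta^\star$ has target zero and receives at least $\omega_h(1-e_v)$. The word marked $\beta$ has target $\omega_h$ and receives at most $\omega_he_v$. These words cost at least $K\omega_h-F_h$ in total, which proves the claim. The average reduced cost of a query is thus at least $K\omega_h/2$.

Now suppose that $y$ encodes $M_j$. By induction, layer $d$ carries the encoding of the slice $M_j(z_1,\dots,z_d,\cdot)$ along the remaining axes. So every gate reads an exact codeword, and $\beta^\star=M_j(z)$. Give coefficient one to the nominal roles and zero to the other gate roles. The reduced cost is then $0$ for $\beta=M_j(z)$ and $K\omega_h$ otherwise, which meets the lower bound. □

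**Theorem 5.4.** *There are absolute constants $C$ and $\kappa_0$ with the following property. Let $\lambda\in[0,1/2]$, $m\ge5k$ and $\kappa=\min\{k,(T/k)^{2/3}\}\ge\kappa_0$. Then there is a distribution of i.i.d. batches on which every learner has*

$$\mathbb E\,R_{\rm full}(T)\ge n\,\min\{k^{1/3}T^{2/3},\,k^{3/4}T^{1/2}\}\cdot\kappa^{-C/\ln\ln\kappa}.$$

*Proof.* By repeating each document $n$ times, we may assume $n=1$.

Let $s$ be the largest odd integer that is at most $\sqrt{\ln\kappa}$, and let $h$ be the largest integer with $k_0\le\kappa$. For large $\kappa$ we have $1\le h\le\ln\kappa/\ln b$. Therefore

$$Q=\kappa^{O(1/\ln\ln\kappa)},\qquad\kappa\,Q^{-O(1)}\le K\le\kappa .$$

Draw each document with probability proportional to its weight times its mass, and normalize it to mass one. The normalizing constant $Z$ of this distribution is at most $2k$. A stochastic dictionary has expected loss $\lambda+2\mathcal E(A)/Z$. By Lemma 5.3, the learner's expected total loss is at least that of the column-normalized $A_M$ for an independent, uniformly random $M$.

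Let $D_{j,z}$ be the number of occurrences of the query $(j,z,1)$ minus the number of occurrences of $(j,z,0)$. In hindsight, set each bit $M_j(z)$ to its majority value. Condition on the times and identities of the queries. On the other rounds, all $A_M$ have the same expected loss.

All queries have the same mass $\mu_0\in[1,Q^{O(1)}]$. By Lemma 5.3, a wrong bit adds $2\nu\omega_h/\mu_0$ to the loss of a normalized query. Hence

$$\mathbb E\,R_{\rm full}(T)\ge\frac{\nu\omega_h}{\mu_0}\sum_{j,z}\mathbb E|D_{j,z}| .$$

Each query has probability

$$\pi=\frac{\nu\epsilon\mu_0}{2s^hZ}\ge\frac{Q^{-O(1)}}{kK^{3/2}} .$$

With $v=2T\pi$, we have $\mathbb ED_{j,z}^2=v$ and $\mathbb ED_{j,z}^4\le v+3v^2$. Since $K\le\kappa$ implies $T\ge kK^{3/2}$, Hölder's inequality gives

$$\mathbb E|D_{j,z}|\ge\frac v{\sqrt{1+3v}}\ge Q^{-O(1)}\sqrt{\frac T{kK^{3/2}}} .$$

Over all copies there are at least $\frac k{2k_0}Js^h\ge kKQ^{-O(1)}$ pairs $(j,z)$, because $s^h=K9^{-h}$. The regret is therefore at least

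$$Q^{-O(1)}\sqrt{kT}\,K^{1/4}\ge Q^{-O(1)}\,\mathcal R(k,T).\qquad\square$$

## 6 Conclusion

Online ℓ₁-dictionary learning admits regret bounds that do not depend on the vocabulary size. With given codes, the minimax regret is $\Theta(n\sqrt{kT})$ and is attained efficiently. With no assumption on the codes, it is $n\min\{k^{1/3}T^{2/3},k^{3/4}T^{1/2}\}$ up to a factor $k^{o(1)}\log^2T$, in the range of Theorem 5.4. For long streams, letting the comparator choose its codes thus costs a factor of about $k^{1/4}$.

Two questions remain. The first is to close the subpolynomial gap between Theorems 4.4 and 5.4. The second is computational. The strategy of Theorem 4.4 solves an exponentially large game, and the offline problem is NP-hard [20], so it is natural to ask what full regret is attainable in polynomial time.
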